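# ANALYTIC HOMEOMORPHISMS OF $\mathbb R^n$ ARE $g$-MONOTONE FOR A NONSINGULAR $g$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Projection methods for general variational inequalities assume that the operator $T$ is $g$-monotone for a nonsingular (expansive) mapping $g$. We ask which operators admit such a $g$. A real-analytic $T:\mathbb R^n\to\mathbb R^n$ whose Jacobian determinant is not identically zero admits a continuous one if and only if $T$ is injective and has convex range. Sufficiency holds for every continuous subanalytic $T$, and gives a factorization $T=\nabla\psi\circ g$ with $\psi$ convex. For $n\ge2$ it fails for $C^\infty$ homeomorphisms. Even for polynomial homeomorphisms of the plane, $g$ cannot always be chosen locally Lipschitz.

Key words and phrases: General variational inequalities, $g$-monotonicity, Polar factorization, Lipschitz stratification.

2020 *Mathematics Subject Classification.* 47H05, 49J40, 32B20.

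## 1. INTRODUCTION

Given a closed convex set $K\subset\mathbb R^n$ and mappings $T,g:\mathbb R^n\to\mathbb R^n$, the general variational inequality of Noor [13] asks for a point $u^*$ with $g(u^*)\in K$ and

$$\langle T(u^*),g(u)-g(u^*)\rangle\ge0\quad\text{whenever } g(u)\in K.\tag{1.1}$$

Noor, Wang and Xiu [14] analyze a projection method for solvable problems of this form under two conditions. For all $u,v\in\mathbb R^n$ and some $\mu>0$,

$$\langle T(u)-T(v),g(u)-g(v)\rangle\ge0\qquad(T\text{ is }g\text{-monotone}),\tag{1.2}$$

$$|g(u)-g(v)|\ge\mu|u-v|\qquad(g\text{ is nonsingular}).\tag{1.3}$$

We call a mapping $g$ that satisfies both conditions a *kernel* of $T$.

If $g$ is the identity, (1.2) is ordinary monotonicity. If $K=\mathbb R^n$ and $g$ is onto, (1.1) is the equation $T(u)=0$, so $g$ is at our disposal. Condition (1.2) alone is then no restriction, since $g=T$ satisfies it. This raises the question of which operators have a kernel.

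Condition (1.2) also underlies the implicit method of He [8]. It has recently been studied as monotonicity of a pair [1], [9], and Le, Mazgouri and Théra [10] take up the construction of a partner for a given operator. Some cases are elementary. A matrix has its orthogonal polar factor as a kernel. Near a point $u_0$ where a $C^1$ mapping has invertible derivative, one can take $g=DT(u_0)$. We know of no earlier criterion that allows general singularities of $T$.

Two other lines of work are close. The polar factorizations of Brenier [4] and of Ghoussoub and Moameni [6] represent a nondegenerate vector field through a convex or saddle function and a measure-preserving mapping. That mapping need not be continuous or satisfy (1.3). The triangulations of Ohmoto and Shiota [15] make a continuous semialgebraic mapping $C^1$ after a change of variables, which need not be monotone.

In this paper we answer the question for continuous kernels of real-analytic operators with $\det DT\not\equiv0$. Such a kernel exists exactly when $T$ is injective with convex range (Theorem 3.7). In particular, every analytic homeomorphism of $\mathbb R^n$ has one, however degenerate its critical points are. Sufficiency extends to continuous subanalytic operators (Theorem 3.6). It follows from a multidimensional analogue of parametrization by arc length: every continuous subanalytic mapping on an open convex set is a nonexpansive function of the gradient of a convex function (Theorem 3.5). Section 4 shows that analyticity cannot be weakened to smoothness, and that (1.3) cannot be made two-sided.

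## 2. PRELIMINARIES

We write $|\cdot|$ for Euclidean and operator norms. Throughout, $\Omega\subset\mathbb R^n$ is nonempty, open and convex, and "closed" and "locally finite" refer to $\Omega$.

A locally bounded mapping $\Omega\to\mathbb R^m$ is *subanalytic* if its graph is subanalytic in $\Omega\times\mathbb R^m$. Analytic mappings and continuous semialgebraic mappings are examples. Over each closed ball in $\Omega$, subanalytic sets and mappings are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the standard consequences [3], [5]: stability under the usual operations, definable choice, analytic cell decomposition, and local Hölder continuity of continuous subanalytic mappings. Also, if $Z$ is closed, subanalytic and nowhere dense, then

$$\text{every segment in }\Omega\text{ is a limit of segments that meet }Z\text{ in finite sets.}\tag{2.1}$$

All vector fields are bounded and Lipschitz, and we put $[V]=\sup|V|+\operatorname{Lip}V$. A *stratification* of a compact set is a finite partition into subanalytic submanifolds. The next two results belong to the theory of Lipschitz stratifications, introduced by Mostowski [11]. In this setting they are due to Parusiński; see also [12].

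**Lemma 2.1.** [16, Theorem 1.4 and Proposition 1.5]. *A compact subanalytic set $Y$ of dimension $k\ge1$ has a stratification with the following property, for some constant $C$. If $Z\subset Y$ is closed and contains the strata of dimension less than $k$, then every field $V$ on $Z$ tangent to the strata extends to a field $W$ on $Y$ tangent to the strata, with $[W]\le C[V]$.*

**Lemma 2.2.** [16, Theorem 2.1]. *Let $w$ be a continuous subanalytic function on a closed ball $B$. There are a stratification of $B$ and a constant $C$ such that, on the open strata,*

$$|Dw(x)V(x)|\le C[V]\,|w(x)|$$

*for every field $V$ tangent to the strata.*

Lemma 2.2 extends to bounded subanalytic $w$. Indeed, let $\delta$ be the distance to a nonempty, closed, nowhere dense subanalytic set outside which $w$ is analytic. Apply the lemma to the continuous functions $w\delta$ and $\delta$, and take a common refinement.

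A *$k$-sheet* is a subanalytic set $\Sigma$ with compact closure in $\Omega$ which, after a permutation of coordinates, is the graph of an analytic mapping $\xi:U\to\mathbb R^{n-k}$ with bounded derivative, where $U\subset\mathbb R^k$ is open. A $0$-sheet is a point. If $k\ge1$, $p=(y,\xi(y))$ and $|D\xi|\le L$, then

$$\operatorname{dist}(y,\partial U)\ge\operatorname{dist}(p,\overline\Sigma\setminus\Sigma)/(1+L).\tag{2.2}$$

To see this, lift to $\Sigma$ a shortest segment from $y$ to $\partial U$.

**Lemma 2.3.** *Let $X$ be closed and subanalytic with $\dim X\le k$, and let $\mathcal C$ be a locally finite family of subanalytic sets. There is a closed subanalytic $X'\subset X$ with $\dim X'<k$ such that $X\setminus X'$ is a disjoint, locally finite union of $k$-sheets. Each sheet is open in $X$, and is contained in or disjoint from each member of $\mathcal C$.*

*Proof.* Partition the $k$-dimensional regular part of $X$ according to $\mathcal C$, a locally finite cover by balls, and the Plücker coordinate of the tangent space that has largest modulus. Decompose each piece into analytic cells in the corresponding coordinates. The $k$-dimensional cells are sheets. Let $X'$ consist of their frontiers and the closure of the rest of $X$, and delete $X'$ from the sheets. □

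**Lemma 2.4.** [2], [17, Chapter 12]. *A monotone mapping $\mathbb R^n\to\mathbb R^n$ is locally bounded. If it is continuous, its fibers are closed and convex, and the interior of its range is convex. A set-valued monotone operator on $\mathbb R^n$ has at most one value at almost every point.*

We shall add Hessians, and positive semidefinite matrices can nearly cancel on a vector. For example, if $H_\pm=(1,\pm\delta)^\top(1,\pm\delta)$ and $e=(0,1)^\top$, then $|H_\pm e|\ge\delta$ but $|(H_++H_-)e|=2\delta^2$. The next lemma excludes this. As in Stewart's bound for scaled projections [18], the constant does not depend on the size of $G$.

**Lemma 2.5.** *Let $H,G,E$ be symmetric matrices with $H\succ0$ and $G=PGP\succeq0$, where $P$ is an orthogonal projection. Suppose that, for all $e$,*

$$|H|\,|Pe|\le\kappa|He|,\qquad|Ee|\le\frac{|He|}{2(1+\kappa)}.$$

*Then $H+G+E\succ0$ and $|He|+|Ge|\le(2+4\kappa)|(H+G+E)e|$.*

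*Proof.* Put $b=(H+G)e$ and $y=Ge=Py$. Then $0\le\langle y,e\rangle=\langle y,H^{-1}(b-y)\rangle$, and so

$$\frac{|y|^2}{|H|}\le\langle y,H^{-1}y\rangle\le\langle y,PH^{-1}b\rangle\le\frac{\kappa|y||b|}{|H|}.$$

Hence $|Ge|\le\kappa|b|$, $|He|\le(1+\kappa)|b|$ and $|Ee|\le|b|/2$, which gives the inequality. The symmetric matrix $H^{-1/2}EH^{-1/2}$ is similar to $EH^{-1}$, whose norm is at most $1/2$. Therefore $H+E\succeq H/2$. □

## 3. CONSTRUCTION AND MAIN RESULTS

We look for a kernel of the form $g=\nabla\varphi\circ T$ with $\varphi$ convex. Then (1.2) is automatic, and (1.3) says that $f=T^{-1}$ is a Lipschitz function of $\nabla\varphi$. Thus the Hessian of $\varphi$ must dominate $Df$ in every direction. We stratify the singularities of $f$ and attach to each stratum a term that behaves like $(\text{distance})^{1+\varepsilon}$. The terms are added in order of increasing dimension, so that each error is absorbed by the terms already present.

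Fix a continuous subanalytic mapping $f:\Omega\to\mathbb R^m$, and put

$$d_{-1}(x)=\min\{1,\tfrac12\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\}.$$

Given a partition of $\Omega$ into sheets, call a field *tangent* if at each point of its domain it is tangent to the sheet through that point.

**Lemma 3.1.** *There are closed subanalytic sets $\Omega=X^n\supset\dots\supset X^0\supset X^{-1}=\emptyset$ and a continuous $\alpha:\Omega\to(0,1)$ with the following properties. Each $X^k\setminus X^{k-1}$ is a disjoint, locally finite union of $k$-sheets open in $X^k$. The mapping $f$ is analytic off $X^{n-1}$, and $\operatorname{dist}(\cdot,X^0)\le d_{-1}$. For each compact $Q\subset\Omega$ there is a constant $C$ such that:*

(a) *If $k\ge1$, $Z$ is closed and $X^{k-1}\subset Z\subset X^k$, then every tangent field $V$ on $Z$ that vanishes outside $Q$ extends to a tangent field $W$ on $\Omega$ with $[W]\le C[V]$.*

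(b) *Every tangent field $V$ on $\Omega$ satisfies*

$$|Df(x)V(x)|\le C|V(x)|^{\alpha(x)}[V]^{1-\alpha(x)},\qquad x\in Q\setminus X^{n-1}.$$

*Proof.* Take a locally finite family of closed balls $B\subset\Omega$ whose interiors cover $\Omega$. We first find, on each $B$, strata that force (b). We may treat the components of $f$ separately, so let $f$ be scalar, with Hölder exponent $a\in(0,1)$ on $B$.

Lemma 2.3 gives nonempty compact subanalytic sets $B=Y_n\supset\dots\supset Y_0$, with $\dim Y_k\le k$, such that $Y_k\setminus Y_{k-1}$ is a finite union of $k$-sheets open in $Y_k$. At each step we enlarge $Y_{k-1}$ so that, on each sheet, $\tilde f(y)=f(y,\xi(y))$ is analytic and the signs of $\partial_i\tilde f$ and $\partial_i^2\tilde f$ are locally constant.

We now use the monotonicity device of Yomdin and Gromov [7]. On a segment in $U$ with midpoint $y$, length $2t$ and the $i$th coordinate direction, $\partial_i\tilde f$ is monotone and has constant sign. Integration over one of its halves gives $t|\partial_i\tilde f(y)|\le Ct^a$. By (2.2),

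$$|D(f|_{Y_k})(p)|\le C\operatorname{dist}(p,Y_{k-1})^{a-1},\qquad p\in Y_k\setminus Y_{k-1}.\tag{3.1}$$

Let $\pi_n(x)=x$, and let $\pi_{k-1}(x)$ be a subanalytic choice of a point of $Y_{k-1}$ nearest to $\pi_k(x)$. Put $\delta_k=|\pi_k-\pi_{k-1}|$. Apply Lemma 2.2 to the coordinates of $\pi_k-\pi_{k-1}$ and to $f\circ\pi_k-f\circ\pi_{k-1}$. If $V$ is tangent to the resulting strata and $[V]=1$, then on a dense open subset of $B$ all these mappings are analytic and

$$|D(\pi_k-\pi_{k-1})V|\le C\delta_k,\qquad|D(f\circ\pi_k-f\circ\pi_{k-1})V|\le C\delta_k^a.$$

At a point $x$ of this subset put $s=|V(x)|$. Let $k$ be the largest index with $\delta_k>s$, or $k=0$ if there is none. Summing over the indices above $k$ gives

$$|D\pi_kV|\le Cs,\qquad|Df\,V|\le|D(f\circ\pi_k)V|+Cs^a.$$

If $k=0$, then $\pi_k$ is locally constant. Otherwise (3.1) gives $|D(f\circ\pi_k)V|\le C\delta_k^{a-1}s\le Cs^a$. In both cases,

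$$|Df(x)V(x)|\le C|V(x)|^a.\tag{3.2}$$

Let $\mathcal C$ consist of all these strata, a closed nowhere dense subanalytic set outside which $f$ is analytic, and the singletons of a locally finite set whose distance function is at most $d_{-1}$. Define the sets $X^k$ by downward induction. Given $X^k$ with $k\ge1$, add to $\mathcal C$ the sets $X^k\cap B$ and, for those of dimension $k$, their strata from Lemma 2.1. Then obtain $X^{k-1}$ from Lemma 2.3.

A sheet that meets one of the chosen strata lies in it. Hence tangent fields are tangent to all these strata. Choose $\alpha$ below the exponents $a$ on each ball. Then (b) follows from (3.2) by homogeneity and continuity.

For (a), extend $V|_{Z\cap B}$ to a field $V_B$ on $X^k\cap B$ by Lemma 2.1, taking $V_B=0$ if $B\cap Q=\emptyset$. If $\dim(X^k\cap B)<k$, there is nothing to extend. Combine the fields $V_B$ by a fixed smooth partition of unity subordinate to the balls. This gives a tangent extension to $X^k$ with the required bound, vanishing outside a compact set that depends only on $Q$. Repeat up to $X^n$. □

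Put $d_k=\operatorname{dist}(\cdot,X^k)$ for $0\le k<n$, so that $d_k\le d_{k-1}\le1$. In the estimates below, $x$ ranges over $\Omega\setminus X^{n-1}$ and $e$ over $\mathbb R^n$. The signs $\lesssim$ and $\asymp$ denote inequality and comparability up to constants that are independent of $e$ and uniform on $Q\setminus X^{n-1}$, for each compact $Q\subset\Omega$.

For $-1\le k<n$ define a norm, depending on $x$, by

$$\|e\|_k=\inf\{[V]:\ V\text{ is a field on }\Omega,\ V|_{X^k}\text{ is tangent},\ V(x)=e\}.$$

Then $\|e\|_{-1}=|e|$, and the norms increase with $k$. The field $y\mapsto(1-|y-x|/d_k(x))_+e$ shows that

$$\|e\|_k\le2|e|/d_k.\tag{3.3}$$

Let $P_p$ denote the orthogonal projection onto the normal space at $p$ of the sheet through $p$.

**Lemma 3.2.** *Let $0\le k<n$, $p\in X^k$ and $r=|x-p|\le d_{k-1}$. Then*

$$|P_pe|\le r\|e\|_k,\qquad|P_pe|\lesssim d_{k-1}\|e\|_{k-1}.\tag{3.4}$$

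*Moreover, there is a tangent field $W$ on $\Omega$ with*

$$[W]\lesssim\|e\|_{k-1},\qquad|W(p)-(I-P_p)e|\lesssim r\|e\|_{k-1}.\tag{3.5}$$

*Proof.* The first inequality holds because $P_pV(p)=0$ for every field in the definition of $\|e\|_k$. If $k=0$, then $P_p=I$ and $d_{-1}\asymp1$, and we take $W=0$.

Let $k\ge1$. Choose $V$ tangent on $X^{k-1}$ with $V(x)=e$ and $[V]\lesssim\|e\|_{k-1}$. As $x$ ranges over a compact set, multiplication by a fixed cut-off lets us assume that $V$ vanishes outside a fixed compact set. Extend $V|_{X^{k-1}}$ to a tangent field $V'$ by Lemma 3.1(a). Since $V-V'$ vanishes on $X^{k-1}$,

$$|P_pV(p)|=|P_p(V-V')(p)|\lesssim d_{k-1}(p)\|e\|_{k-1}.$$

As $d_{k-1}(p)\le2d_{k-1}(x)$, this proves the second inequality in (3.4). It also shows that the tangent field equal to $V$ on $X^{k-1}$ and to $(I-P_p)V(p)$ at $p$ has norm $\lesssim\|e\|_{k-1}$. Let $W$ be its extension. □

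From now on, when $k$ is fixed, $p$ is a point of $X^k$ nearest to $x$, and $P=P_p$. The vector $e_k=W(x)$ satisfies

$$\|e_k\|_{n-1}\lesssim\|e\|_{k-1},\qquad|e-e_k|\lesssim|Pe|+d_k\|e\|_{k-1}.$$

By (3.3), $d_k\|e\|_k\le2|e-e_k|+d_k\|e_k\|_{n-1}$. Together with (3.4), this yields

$$d_k\|e\|_k\asymp|Pe|+d_k\|e\|_{k-1}\lesssim d_{k-1}\|e\|_{k-1}.\tag{3.6}$$

We have $e_0=0$, and we put $e_n=e$. Then

$$\|e_{k+1}-e_k\|_{n-1}\lesssim\|e\|_k,\qquad|e_{k+1}-e_k|\lesssim d_k\|e\|_k.$$

Applying Lemma 3.1(b) to these differences and summing, we obtain

$$|Df\,e|\lesssim\sum_{k=0}^{n-1}d_k^{\alpha}\|e\|_k.\tag{3.7}$$

We next construct cut-off functions around the sheets. Say that a $C^2$ mapping $w$ on an open subset of $\Omega\setminus X^k$ has *order* $(a,k)$ if

$$|w|\lesssim d_k^a,\qquad|Dw\,e|\lesssim d_k^a\|e\|_k,\qquad|D^2w(e,\cdot)|\lesssim d_k^{a-1}\|e\|_k.$$

The following rules come from (3.3) and the chain rule. For fixed $k$, the exponents $a$ add under products. A $C^2$ function on $\mathbb R$ composed with a function of order $(0,k)$ has order $(0,k)$. If $w\asymp d_k^a$ has order $(a,k)$, then $1/w$ has order $(-a,k)$. For $a\le0$, order $(a,k-1)$ implies order $(a,k)$.

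Let $\Sigma$ be one of the $k$-sheets, with $k<n$. Write $x=(x',x'')$ in its graph coordinates. For $x'\in U$ put

$$q=(x',\xi(x')),\qquad F(x)=x''-\xi(x'),\qquad r=r_\Sigma=|F(x)|=|x-q|.$$

The open sets

$$\mathcal N_\Sigma=\{x\in\Omega:\ x'\in U,\ r<d_{k-1}/2\}$$

are relatively compact and form a locally finite family. On $\mathcal N_\Sigma$ we have $d_k\le r<d_{k-1}$, so $P$ has rank $n-k$. We claim that on $\mathcal N_\Sigma$,

$$|DF\,e|\lesssim r\|e\|_k,\qquad|DF\,e|\lesssim d_{k-1}\|e\|_{k-1},\tag{3.8}$$

$$|DF(I-P)e|\lesssim r\|e\|_{k-1},\qquad|D^2F(e,\cdot)|\lesssim\|e\|_{k-1}.\tag{3.9}$$

Indeed, $DF$ is bounded, depends only on $x'$, and annihilates the tangent space at $q$. Thus (3.8) follows from (3.4) at $q$. For the first part of (3.9), take $W$ from (3.5) at $p$, and use $DF\,W(q)=0$ and $|p-q|\le2r$.

The second part is trivial for $k=0$, so let $k\ge1$. For any tangent field $W$ and any $z\in\Sigma$,

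$$(DF(z)-DF(q))W(q)=DF(z)(W(q)-W(z)).$$

Letting $z\to q$ gives $|D^2F(W(q),\cdot)|\lesssim[W]$. By Lemma 3.1(a) with $Z=X^{k-1}\cup\{q\}$, every unit tangent vector at $q$ is the value of a tangent field with $[W]\lesssim1/d_{k-1}$. Hence $|D^2F|\lesssim1/d_{k-1}$. Finally, take $W$ from (3.5) at $q$. By (3.4), $|e-W(q)|\lesssim d_{k-1}\|e\|_{k-1}$, and the claim follows.

In particular, $F$ has order $(1,k-1)$ on $\mathcal N_\Sigma$, and by (3.3),

$$|DF(I-P)|\lesssim r/d_{k-1}.\tag{3.10}$$

Fix a semialgebraic $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. We define inductively continuous subanalytic functions $\rho_k\asymp d_k$ that have order $(1,k)$ on $\Omega\setminus X^k$, starting with $\rho_{-1}=1$. Given $\rho_{k-1}$, put, for each $k$-sheet,

$$\chi_\Sigma=\chi\big(r^2/(c_\Sigma\rho_{k-1})^2\big)\ \text{ on }\mathcal N_\Sigma,\qquad\chi_\Sigma=0\ \text{ elsewhere}.$$

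Choose $c_\Sigma>0$ so small that, wherever $\chi_\Sigma\ne0$,

$$r\le d_{k-1}/4,\qquad|DF(I-P)|\le1/2.\tag{3.11}$$

The part of $\mathcal N_\Sigma$ where $r\le d_{k-1}/4$ is closed in $\Omega\setminus X^{k-1}$, because $\overline\Sigma\setminus\Sigma\subset X^{k-1}$. Thus $\chi_\Sigma$ is $C^2$ on $\Omega\setminus X^{k-1}$ and has order $(0,k-1)$. By (2.2), there is a positive continuous function $c$ on $\Omega$ such that

$$d_k\le c\,d_{k-1}\ \Longrightarrow\ p\text{ lies on a }k\text{-sheet }\Sigma\text{ with }\chi_\Sigma(x)=1,\ r_\Sigma\asymp d_k.\tag{3.12}$$

Set $\rho_k=0$ on $X^k$, and elsewhere set

$$\frac1{\rho_k}=\frac1{\rho_{k-1}}+\sum_{\dim\Sigma=k}\frac{\chi_\Sigma}{r_\Sigma}.$$

Then $\rho_k\asymp d_k$ by (3.12). By (3.8) and (3.9),

$$|D(1/r)e|\lesssim\|e\|_k/r,\qquad|D^2(1/r)(e,\cdot)|\lesssim\|e\|_k/r^2.$$

Since $r\ge d_k$, every term in $1/\rho_k$ has order $(-1,k)$. So $\rho_k$ has order $(1,k)$, and the definition is complete.

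We can now build the singular part of $\varphi$.

**Lemma 3.3.** *Let $-1\le k<n$, and let $\varepsilon:\Omega\to(0,1)$ be continuous. There is a subanalytic $C^1$ function on $\Omega$, of class $C^2$ off $X^k$, whose Hessian $H$ is positive definite off $X^{n-1}$ and satisfies*

$$\sum_{l=-1}^kd_l^{\varepsilon}\|e\|_l\lesssim|He|,\tag{3.13}$$

$$|H|\,d_k\|e\|_k\lesssim|He|.\tag{3.14}$$

*Proof.* For $k=-1$ take $|x|^2/2$. Let $k\ge0$. For each $k$-sheet choose a positive rational $\varepsilon_\Sigma$ with $\varepsilon_\Sigma\le\varepsilon$ on $\mathcal N_\Sigma$. Choose a positive continuous $\varepsilon'\le\varepsilon$ with $\varepsilon'\le\varepsilon_\Sigma$ on each $\mathcal N_\Sigma$. Let $\phi$, with Hessian $H$, be the function given by the lemma for $k-1$ and $\varepsilon'$. We shall take

$$\hat\phi=\phi+\sum_{\dim\Sigma=k}a_\Sigma\phi_\Sigma,\qquad\phi_\Sigma=\chi_\Sigma\,r_\Sigma^{1+\varepsilon_\Sigma},$$

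with small constants $a_\Sigma>0$. Each $\phi_\Sigma$ is subanalytic, $C^2$ off $X^k$ and $C^1$ off $X^{k-1}$. It is $C^1$ on all of $\Omega$, since $|\phi_\Sigma|\le d_{k-1}^{1+\varepsilon_\Sigma}$ and $|\nabla\phi_\Sigma|\lesssim d_{k-1}^{\varepsilon_\Sigma}$.

Let $A$ be the Hessian of $z\mapsto|z|^{1+\varepsilon_\Sigma}$ at $z=F(x)$. Its eigenvalues are $\asymp r^{\varepsilon_\Sigma-1}$. Write

$$\nabla^2\phi_\Sigma=G_\Sigma+E_\Sigma,\qquad G_\Sigma=\chi_\Sigma\,P\,DF^\top A\,DF\,P.$$

Both matrices are symmetric and vanish outside $\mathcal N_\Sigma$. We claim that

$$|E_\Sigma e|\lesssim r^{\varepsilon_\Sigma}\|e\|_{k-1}\le d_{k-1}^{\varepsilon'}\|e\|_{k-1}\lesssim|He|.\tag{3.15}$$

Only the first inequality needs proof. By the product rule, $|(\nabla^2\phi_\Sigma-\chi_\Sigma DF^\top A\,DF)e|$ is at most a constant times

$$r^{\varepsilon_\Sigma}\Big(|D^2F(e,\cdot)|+|D\chi_\Sigma|\,|DF\,e|+|D\chi_\Sigma\,e|+r|D^2\chi_\Sigma(e,\cdot)|\Big).$$

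Each term in the parentheses is $\lesssim\|e\|_{k-1}$, by (3.8), (3.9) and the order of $\chi_\Sigma$. The rest of $E_\Sigma e$ is

$$\chi_\Sigma DF^\top A\,DF(I-P)e+\chi_\Sigma(I-P)DF^\top A\,DF\,Pe.$$

The first term is $\lesssim r^{\varepsilon_\Sigma}\|e\|_{k-1}$ by (3.9). By (3.10) and (3.4), the second is

$$\lesssim\frac r{d_{k-1}}\;r^{\varepsilon_\Sigma-1}\,d_{k-1}\|e\|_{k-1}=r^{\varepsilon_\Sigma}\|e\|_{k-1}.$$

This proves (3.15).

Since $|DF^\top z|\ge|z|$, condition (3.11) gives $|P\,DF^\top z|\ge|z|/2$. Thus $P\,DF^\top$ maps $\mathbb R^{n-k}$ isomorphically onto the range of $P$, with inverse of norm at most $2$. The eigenvalues of $G_\Sigma$ on that range are therefore $\asymp\chi_\Sigma r^{\varepsilon_\Sigma-1}$.

By (3.4) and the inductive form of (3.14), we have $|H|\,|Pe|\le\kappa|He|$ for a locally bounded function $\kappa$ on $\Omega$. This function does not depend on the $a_\Sigma$. Number the $k$-sheets $\Sigma_1,\Sigma_2,\dots$. By (3.15) and the relative compactness of $\mathcal N_{\Sigma_j}$, we can choose $a_{\Sigma_j}>0$ so that

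$$a_{\Sigma_j}|E_{\Sigma_j}e|\le2^{-j-1}|He|/(1+\kappa).$$

Put

$$G=\sum a_\Sigma G_\Sigma,\qquad E=\sum a_\Sigma E_\Sigma,\qquad\gamma=\sum a_\Sigma\chi_\Sigma r_\Sigma^{\varepsilon_\Sigma-1}.$$

Then $|Ge|\asymp\gamma|Pe|$. By Lemma 2.5, the Hessian $\hat H=H+G+E$ of $\hat\phi$ is positive definite, and

$$|He|+\gamma|Pe|\lesssim|\hat He|.\tag{3.16}$$

This gives the terms $l<k$ of (3.13) for $\hat H$. Consider $l=k$. If $d_k>c\,d_{k-1}$, then (3.6) gives $d_k^\varepsilon\|e\|_k\lesssim d_{k-1}^\varepsilon\|e\|_{k-1}\lesssim|He|$. Otherwise (3.12) gives $d_k^{\varepsilon-1}\lesssim\gamma$, and by (3.6),

$$d_k^\varepsilon\|e\|_k\lesssim d_k^{\varepsilon-1}|Pe|+d_k^\varepsilon\|e\|_{k-1}\lesssim\gamma|Pe|+|He|.$$

For (3.14), note that $|\hat H|\lesssim|H|+\gamma$. Also $\gamma d_k\lesssim d_{k-1}^{\varepsilon'}$, because $d_k\le r_\Sigma\le d_{k-1}$ on $\mathcal N_\Sigma$. Using both parts of (3.6), we get

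$$|\hat H|\,d_k\|e\|_k\lesssim|H|\,d_{k-1}\|e\|_{k-1}+\gamma|Pe|+d_{k-1}^{\varepsilon'}\|e\|_{k-1}\lesssim|He|+\gamma|Pe|.$$

Now (3.16) completes the induction. □

The constants in these estimates may grow without bound toward the boundary of $\Omega$ or toward infinity. A regular term will absorb them.

**Lemma 3.4.** *Let $C:\Omega\to[1,\infty)$ and $\varepsilon:\Omega\to(0,1)$ be continuous. There is a subanalytic $C^2$ function $\varphi_0$ on $\Omega$ such that the least and greatest eigenvalues $\lambda,\Lambda$ of its Hessian satisfy*

$$\lambda\ge1,\qquad C\Lambda\le\lambda^{1+\varepsilon}.$$

*Moreover, $\varphi_0-\ell$ has compact sublevel sets for every affine function $\ell$.*

*Proof.* Exhaust $\Omega$ by polytopes $Q_j=\{\max_i\ell_{ij}\le0\}$, with $\ell_{ij}$ affine and $Q_j\subset\operatorname{int}Q_{j+1}$. Scale the $\ell_{ij}$ so that $\sum_i(\ell_{ij})_+^3\ge j$ outside $Q_{j+1}$. The locally finite sum

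$$\sigma(x)=|x|^2+\sum_{i,j}(\ell_{ij}(x))_+^3$$

is subanalytic and $C^2$, with $\nabla^2\sigma\succeq I$. Each $\sigma-\ell$ has compact sublevel sets.

For $j\ge0$ choose a constant $C_j$ and a positive rational $\varepsilon_j$ such that

$$\varepsilon\ge\varepsilon_j,\qquad C\big(|\nabla^2\sigma|+|\nabla\sigma|^2\big)\le C_j\qquad\text{on }\{\sigma\le j+1\}.$$

Choose $1\le b_0\le b_1\le\cdots$ with $b_j^{-\varepsilon_j}\le\varepsilon_j/(3C_j)$. With $\vartheta(t)=3t^2-2t^3$, define $b$ on $[0,\infty)$ by

$$b(j+t)^{-\varepsilon_j}=(1-\vartheta(t))\,b_j^{-\varepsilon_j}+\vartheta(t)\,b_{j+1}^{-\varepsilon_j},\qquad0\le t\le1.$$

Then $b$ is nondecreasing, $C^1$, and analytic on each $[j,j+1]$. Since $0\le\vartheta'\le3/2$, we have $C_j(b+b')\le b^{1+\varepsilon_j}$ on that interval.

Put $\varphi_0=\int_0^\sigma b(t)\,dt$, so that $\varphi_0\ge\sigma$. Its Hessian is $b(\sigma)\nabla^2\sigma+b'(\sigma)\nabla\sigma\nabla\sigma^\top$. Where $j\le\sigma\le j+1$, it follows that $\lambda\ge b\ge1$ and $C\Lambda\le C_j(b+b')\le\lambda^{1+\varepsilon}$. □

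We are now ready for the main results.

**Theorem 3.5.** *Let $\Omega\subset\mathbb R^n$ be nonempty, open and convex, and let $f:\Omega\to\mathbb R^m$ be continuous and subanalytic. There is a strongly convex subanalytic $C^1$ function $\varphi$ on $\Omega$ such that $\nabla\varphi:\Omega\to\mathbb R^n$ is a homeomorphism and*

$$|f(x)-f(y)|\le|\nabla\varphi(x)-\nabla\varphi(y)|,\qquad x,y\in\Omega.\tag{3.17}$$

*Proof.* Let $\varphi_1$, with Hessian $H_1$, be given by Lemma 3.3 for $k=n-1$ and $\varepsilon=\alpha/2$. It is convex along every segment that meets $X^{n-1}$ in a finite set, so it is convex by (2.1).

Let $|e|=1$, and put $t_l=d_l^\varepsilon\|e\|_l$. By (3.3), $d_l\le2/t_l$, and hence

$$d_l^\alpha\|e\|_l=d_l^\varepsilon t_l\le2t_l^{1-\varepsilon}.$$

By (3.7) and (3.13), there is a continuous function $C\ge1$ on $\Omega$ with

$$|Df\,e|\le\tfrac12C\,|H_1e|^{1-\varepsilon}.$$

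Take $\varphi_0$ from Lemma 3.4, and let $H$ be the Hessian of $\varphi=\varphi_0+\varphi_1$. Then $|He|\ge\lambda$, and so

$$|H_1e|\le|He|+\Lambda\le2(\Lambda/\lambda)|He|.$$

Therefore, off $X^{n-1}$,

$$|Df\,e|\le C\frac\Lambda\lambda|He|^{1-\varepsilon}\le\frac{C\Lambda}{\lambda^{1+\varepsilon}}|He|\le|He|.\tag{3.18}$$

The function $\varphi$ is strongly convex. Since $\varphi_1$ has an affine minorant, $\varphi-\langle z,\cdot\rangle$ attains its minimum in $\Omega$ for every $z$. Thus $\nabla\varphi$ is a subanalytic homeomorphism onto $\mathbb R^n$, with Lipschitz inverse.

The continuous mapping $h=f\circ(\nabla\varphi)^{-1}$ is $C^1$ outside $\nabla\varphi(X^{n-1})$, which is a closed, nowhere dense subanalytic subset of $\mathbb R^n$. There $|Dh|\le1$ by (3.18). By (2.1), applied in $\mathbb R^n$, the mapping $h$ is nonexpansive. This is (3.17). □

**Theorem 3.6.** *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous, subanalytic and injective, with convex range. Then*

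$$T=\nabla\psi\circ g,$$

*where $\psi$ is a convex function on $\mathbb R^n$ with Lipschitz gradient, and $g$ is a subanalytic homeomorphism of $\mathbb R^n$ with $|g(u)-g(v)|\ge|u-v|$. In particular, $g$ is a kernel of $T$.*

*Proof.* By invariance of domain, $\Omega=T(\mathbb R^n)$ is open and $f=T^{-1}$ is continuous on $\Omega$. It is also subanalytic. Take $\varphi$ from Theorem 3.5 and put $g=\nabla\varphi\circ T$. Then (3.17) is (1.3) with $\mu=1$. The convex conjugate $\psi$ of $\varphi$ has gradient $(\nabla\varphi)^{-1}$, which gives the factorization. Monotonicity of $\nabla\psi$ gives (1.2). □

**Theorem 3.7.** *Let $T:\mathbb R^n\to\mathbb R^n$ be real-analytic with $\det DT\not\equiv0$. Then $T$ has a continuous kernel if and only if $T$ is injective and its range is convex.*

*Proof.* Sufficiency follows from Theorem 3.6. Conversely, let $g$ be a continuous kernel. Its range is closed by (1.3) and open by invariance of domain, so $g$ is a homeomorphism of $\mathbb R^n$. The mapping $M=T\circ g^{-1}$ is continuous and monotone. Its range is that of $T$, and so has an interior point.

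Let $Y=M^{-1}(y)$ be a nonempty fiber. It is closed and convex by Lemma 2.4. If it contained a line $z+\mathbb Rv$, then

$$\langle M(w)-y,\,w-z-tv\rangle\ge0\qquad\text{for all }w\text{ and }t.$$

The range of $M$ would then lie in a hyperplane, which is impossible.

Suppose that $Y$ has more than one point. As it contains no line, it has a relative boundary point $z$. Both $Y$ and $Y\setminus\{z\}$ are star-shaped about a relative interior point. Hence the local homology $H_*(Y,Y\setminus\{z\})$ vanishes. However, $Y$ is homeomorphic to the real-analytic set $T^{-1}(y)$. By Sullivan's theorem [19], the local homology of a real-analytic set has odd Euler characteristic at every point. This is a contradiction.

Thus $T$ is injective. Its range is then open, and is convex by Lemma 2.4. □

**Remark 3.8.** The kernel in Theorem 3.6 is a homeomorphism, so the implicit equations in Algorithm 3.1 of [14] have unique solutions. It serves for all the operators $T-y$ at once. Thus, for each $y$ in the range of $T$, the equation $T(u)=y$ satisfies all three assumptions of [14] with $K=\mathbb R^n$. This is an existence statement. Our $g$ is built from $T^{-1}$, and we do not claim that it is easy to compute.

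## 4. EXAMPLES

The first example shows that the one-sided form of (1.3) is essential.

**Example 4.1.** For an integer $m\ge2$, consider the polynomial homeomorphism of the plane

$$T(s,t)=(s^{2m+1}+st^2,\ t^3).$$

It has a continuous kernel by Theorem 3.6. We show that no kernel of $T$ is Hölder continuous at the origin with exponent greater than $3/(2m+1)$. In particular, none is locally Lipschitz.

Let $g$ be a kernel, normalized by $g(0)=0$. For $\tau>0$ put $u=(\tau^{1/(2m+1)},0)$, so that $T(u)=(\tau,0)$. Choose $\nu\in\{-1,1\}^2$ with $\langle\nu,g(u)\rangle\ge|g(u)|$. Let $v=(s,t)$ solve $T(v)=T(u)+\tau\nu$. Then $|t|=\tau^{1/3}$ and $0\le st^2\le2\tau$, so $|v|\le3\tau^{1/3}$. By (1.3) and (1.2),

$$\mu\,\tau^{1/(2m+1)}\le|g(u)|\le\langle\nu,g(u)\rangle\le\langle\nu,g(v)\rangle\le\sqrt2\,|g(v)|.$$

Letting $\tau\to0$ proves the assertion.

**Example 4.2.** For each $n\ge2$ there is a $C^\infty$ homeomorphism of $\mathbb R^n$, which is a diffeomorphism away from the origin, that has no kernel, continuous or not.

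Let $B$ be the closed unit ball, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Let $\beta$ be smooth, supported in the interior of $B$, and equal to $1$ on $\frac12B$. Let $\Phi_m$ be the time-one map of the field $\frac18\beta(x)\sin(mx_1)\mathbf e_2$. Then

$$\Phi_m(x)=x+\tfrac18\sin(mx_1)\mathbf e_2\qquad\text{for }|x|\le\tfrac14.$$

We claim that for each $R>0$ there is an $m$ for which no monotone $N:B\to\mathbb R^n$ satisfies

$$|N(x)|\le R,\qquad|N(x)-N(y)|\ge|\Phi_m(x)-\Phi_m(y)|\qquad(x,y\in B).\tag{4.1}$$

Suppose instead that such an $N_m$ exists for every $m$. Along a subsequence, the closures of the graphs converge in the Hausdorff metric to the graph of a set-valued monotone operator. Given $|x|<1/4$, choose points $x_m^\pm\to x$ on the line $x+\mathbb R\mathbf e_1$ at which $\sin(mx_1)=\pm1$. For large $m$, the values $N_m(x_m^\pm)$ are at least $1/4$ apart. So the limit operator has at least two values at every such $x$. This contradicts Lemma 2.4 and proves the claim.

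For $j\ge1$, let $m_j$ correspond to $R=j8^j$. Put $z_j=3\cdot8^{-j}\mathbf e_1$ and $B_j=z_j+8^{-j}B$. These balls are disjoint. Define

$$\Phi(z_j+8^{-j}x)=z_j+8^{-j}\Phi_{m_j}(x),\qquad x\in B,$$

and let $\Phi$ be the identity elsewhere. Then $\Phi$ is a homeomorphism, and a diffeomorphism away from the origin.

Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put

$$\omega(t)=\sum_{j\ge1}c_j\,\zeta(8^jt),\qquad T(u)=\omega(|u|)\,\Phi^{-1}(u).$$

Each mapping $\zeta(8^j|u|)\Phi^{-1}(u)$ is $C^\infty$. Hence $T$ is $C^\infty$ if the numbers $c_j>0$ decrease fast enough. The function $\omega(|u|)$ is a positive constant $\omega_j$ on $B_j$, so

$$T(\Phi(z))=\omega(|z|)\,z\qquad\text{for all }z.$$

It follows that $T$ is a homeomorphism of $\mathbb R^n$, and a diffeomorphism away from the origin.

Suppose that $T$ has a kernel $g$, scaled so that $\mu=1$. The mapping $g\circ T^{-1}$ is monotone on $\mathbb R^n$, so $g$ is bounded on $B$ by Lemma 2.4. Choose $j\ge\sup_B|g|$, and put

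$$N(x)=8^jg\big(\Phi(z_j+8^{-j}x)\big),\qquad x\in B.$$

Since $T(\Phi(z))=\omega_jz$ on $B_j$, condition (1.2) shows that $N$ is monotone. By (1.3), it satisfies (4.1) with $R=j8^j$ and $m=m_j$. This contradicts the choice of $m_j$.
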